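\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Pointwise sampled-data feedback stabilization for heat equations with generic or analytic potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether a heat equation with a potential in a bounded domain $\Omega$ can be stabilized from a small open set $\omega$ by a pointwise law: the control at each point is a fixed gain times the temperature at one point. With collocated sensors, the decay rate of such a law is at most the first Dirichlet eigenvalue $\mu$ of the operator in $\Omega\setminus\overline\omega$, both in continuous time and under plain sample-and-hold. We use instead the timing of Lin, Liu and Wang, where the control is switched off before the next sample. For a residual and prevalent set of bounded potentials, every decay rate is then attained with every sampling period, whether or not the sensors are collocated. For real-analytic potentials and collocated sensors, the best rate does not depend on $\omega$, and is at least $(c_*-o(1))/T$ as the period $2T$ tends to zero. The explicit number $c_*$ is exact for constant potentials on an interval, so the first result does not hold for all potentials. In the analytic collocated case, with smooth $\omega\Subset\Omega$, the least gain stays bounded as $T\to0$ for positive rates below $\mu$, while its logarithm is of order $1/T$ for positive rates above $\mu$. The first result rests on a new unique continuation property for infinite sums of products of solutions.
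\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded connected open set of class $C^2$. For a real $V\in L^\infty(\Omega)$, put $A:=\Delta-V$, with $D(A)=H^2(\Omega)\cap H_0^1(\Omega)$. Let $\omega\subset\Omega$ be open and nonempty. Functions on $\omega$ are extended by zero. The controlled equation is
\begin{equation}\label{eq:open}
y'(t)-Ay(t)=u(t),\quad t>0,\qquad y(0)\in L^2(\Omega),\quad u(t)\in L^2(\omega).
\end{equation}
Fix $h\in\R^d$ with $\omega+h\subset\Omega$. Given $T>0$ and a \emph{gain} $k\in L^\infty(\omega)$, we close the loop by
\begin{equation}\label{eq:law}
u(x,t)=-\sum_{i=0}^\infty\chi_{[(2i+1)T,(2i+\frac32)T)}(t)\;k(x)\,y\big(x+h,(2i+\tfrac34)T\big).
\end{equation}
Thus the actuator at $x$ uses only the last sample of the sensor at $x+h$. The case $h=0$ is called \emph{collocated}. We say that $k$ \emph{gives the rate} $\gamma\in\R$ if there is $C>0$ so that all solutions of (\ref{eq:open})--(\ref{eq:law}) satisfy
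\[
\|y(t)\|\le Ce^{-\gamma t}\|y(0)\|,\quad t>0.
\]

\subsection{Notations}
Function spaces are real unless stated otherwise. We use $\|\cdot\|$ for the norm of $L^2(\Omega)$ and for the operator norm, $\langle\cdot,\cdot\rangle$ for the inner product, and $\|\cdot\|_1$ for the trace norm. Put $\gamma_0:=\|V\|_\infty$. The eigenvalues of $-A$ are $-\gamma_0\le\lambda_1\le\lambda_2\le\cdots$, with orthonormal eigenfunctions $\xi_j$. Set
\[
(F_kv)(x):=k(x)v(x+h),\qquad v\in L^2(\Omega).
\]
For $h\neq0$, $\mathcal C_h$ and $\mathcal T_h$ are the spaces of compact and of trace class operators on $L^2(\Omega)$. For $h=0$, they are the subspaces of self-adjoint ones. The open balls of radius $r$ about the origin in $\R^d$ and in $\R^{d+1}$ are $B_r$ and $\B_r$. Points of $\R^{d+1}$ are written as $z=(x,\sigma)$. Constants $C,c>0$ may change from line to line. Finally, with $\inf\emptyset=+\infty$,
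\begin{equation}\label{eq:mu}
\mu:=\inf\big\{-\langle Av,v\rangle:\ v\in C_0^\infty(\Omega\setminus\overline\omega),\ \|v\|=1\big\}.
\end{equation}

\subsection{Aims, previous works and motivations}

\noindent{\bf Aims.} Lin, Liu and Wang \cite{LLW} stabilized (\ref{eq:open}) at any rate and with any sampling period $2T$, using the timing in (\ref{eq:law}). Their feedback is an integral operator, so each actuator needs the samples from the whole observation region. Our first aim is to find out whether this exchange of information is needed. Our second aim is to estimate the gain as $T\to0$ when there is no such exchange.

\medskip
\noindent{\bf Some previous works.} Rapid stabilization from an arbitrary open set has been obtained by state feedback \cite{X,XXZ}, by impulse output feedback \cite{PWX} and by sampled-data output feedback \cite{LLW}. All of these laws are nonlocal in space. The proportional law $u=-k\chi_\omega y$ is known to work when $\Omega\setminus\omega$ is thin \cite{BL,BLT}. See \cite{HLP} for a recent discussion of this restriction, which is removed there by a nonlocal law. Local sampled-data laws were studied in \cite{FB}, with actuators covering the domain and with short periods. In finite dimensions, it is known that sampling can remove some obstructions to decentralized control \cite{OD}. We know of no earlier static pointwise law which gives a rate above $\mu$.

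On the spectral side, the closest result is that of Privat and Sigalotti \cite{PS}: for a generic domain, the squares of the Dirichlet eigenfunctions are linearly independent. We have to treat all products $\xi_i\xi_j$, and infinite series of them, on a small set. Independence of finite families does not give this.

\medskip
\noindent{\bf Motivations.} In continuous time, the law $u=-k(x)y(x,t)$ meets a simple barrier. The test functions in (\ref{eq:mu}) do not see $k$, so the first eigenvalue of $-A+k$ is at most $\mu$ for every $k\in L^\infty(\omega)$. If $\lambda_1<0$, $d\ge2$ and $\omega$ is a small ball, then $\mu<0$ and no gain stabilizes. The same barrier holds for plain sample-and-hold, whatever the period (see Proposition \ref{prop:hold}). The timing of \cite{LLW} has an interval of free evolution between the control and the next sample. We will see that this interval can remove the barrier completely.

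\subsection{Main results}
The exact statements are Theorems \ref{th:generic}--\ref{th:gain}. Their content is as follows.

(i) For all $V$ in a dense $G_\delta$ subset of $L^\infty(\Omega)$, all $T>0$ and all $\gamma>0$, some $k\in C_0^\infty(\omega)$ gives the rate $\gamma$. Every bounded potential enters this set almost surely when we add to it an explicit, arbitrarily small, random function in $C_0^\infty(\omega)$.

(ii) Let $h=0$ and let $V$ be real-analytic in $\Omega$. Then the supremum of the attainable rates is the same for $\omega$ as for $\Omega$. As $T\to0$, it is at least $(c_*-o(1))/T$, where $c_*\approx1.28$ is given by (\ref{eq:cstar}). For constant potentials on $(0,\pi)$, it equals $(c_*+o(1))/T$, and stabilization can be impossible for large $T$.

(iii) Let $h=0$, let $\omega\Subset\Omega$ have a $C^2$ boundary, and fix $\gamma>0$. As $T\to0$, the least norm of a gain giving the rate $\gamma$ stays bounded if $\gamma<\mu$, and is at least $e^{c/T}$ if $\gamma>\mu$. It is at most $e^{C/T}$ if $V$ is real-analytic.

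We add some comments.
\begin{itemize}
\item In \cite{LLW}, the observation region $\omega_1$ is arbitrary. Result (i) covers this case: shrink $\omega$ and choose $h$ with $\omega+h\subset\omega_1$. By using rational balls and rational $h$, one gets a single residual set of potentials for all pairs of regions.
\item When $h=0$, the small function in (i) can be viewed as a continuous-time proportional gain on $\omega$. So for \emph{every} bounded potential, every rate is attained by a pointwise law on $\omega$ made of (\ref{eq:law}) and an arbitrarily weak unsampled term.
\item The gain in (i) is an approximate minimizer of a convex functional. Unlike the law in \cite{LLW}, it has no explicit formula, and we prove no upper bound for it.
\item By (ii), the exceptional set in (i) can be nonempty. We do not know whether, for each bounded potential, the law (\ref{eq:law}) alone stabilizes with some period.
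\end{itemize}

\subsection{Plan of this paper}
Section 2 proves that pointwise laws have a density property for almost every potential. Section 3 reduces the closed loop to one compact operator and estimates the cost of moving a gain into $\omega$. Section 4 contains the main theorems and their proofs.

\section{Density of pointwise laws}
In this section, $\omega$ and $h$ are fixed. After a translation, we assume that $0\in\omega$.

\begin{definition}
A potential $V\in L^\infty(\Omega)$ has the density property if, for each $t>0$, the space $\{e^{tA}F_ke^{tA}:k\in C_0^\infty(\omega)\}$ is dense in $\mathcal C_h$ in the operator norm. The set of such potentials is denoted by $\mathcal G$.
\end{definition}

Each $X\in\mathcal T_h$ can be written as
\begin{equation}\label{eq:X}
X=\sum_js_j\langle\cdot,a_j\rangle b_j,\qquad \sum_j|s_j|=\|X\|_1,
\end{equation}
where $\{a_j\}$ and $\{b_j\}$ are orthonormal families, and $b_j=a_j$ if $h=0$. The density property is related to the identity
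\begin{equation}\label{eq:null}
\sum_js_j\,(e^{tA}a_j)(x)\,(e^{tA}b_j)(x+h)=0\quad\mbox{for all }x\in\omega.
\end{equation}

\begin{remark}
The identity (\ref{eq:null}) can hold with $X\neq0$. For $h=0$ and a constant potential on an interval, an example comes from $\xi_2^2-\xi_1\xi_3-\xi_1^2=0$.
\end{remark}

We next define the random function. Let
\[
N_n:=n!,\qquad r_n:=e^{-2^n},\qquad \varepsilon_n:=e^{-3^n}.
\]
For each fixed $p>0$, as $n\to\infty$,
\begin{equation}\label{eq:scales}
N_n^pr_n\to0,\qquad \varepsilon_nr_n^{-p}\to0,\qquad \sum_{i>n}\varepsilon_iN_i=O(\varepsilon_n^2).
\end{equation}
Choose $n_0$ so that $B_{8r_{n_0}}\subset\omega$, and so that $8r_{n_0}<|h|$ if $h\ne0$. Let $\Theta$ be a countable dense subset of the unit sphere of $\R^d$, and let $\{\theta_n\}\subset\Theta$ take each value in $\Theta$ infinitely often. Fix $\zeta\in C_0^\infty(B_4)$ with $\zeta=1$ on $B_3$. Let $g_{n,l}$ be independent random signs, equal to $\pm1$ with probability $1/2$. Define
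\begin{equation}\label{eq:W}
\begin{gathered}
w_n(x):=\sum_{l=1}^{N_n}g_{n,l}\cos(lN_n\,\theta_n\cdot x),\\
W_n(x):=\varepsilon_n\,(\zeta w_n)(x/r_n),\qquad W:=\sum_{n\ge n_0}W_n.
\end{gathered}
\end{equation}
We have $\|W_n\|_{C^p}\le C(p)\varepsilon_nN_n^{2p+1}r_n^{-p}$. So the series converges in each $C^p$, uniformly in the signs, and $W\in C_0^\infty(\omega)$.

The goal of this section is the next theorem.

\begin{theorem}\label{th:density}
For each $V_0\in L^\infty(\Omega)$ and each real $\delta\ne0$, we have $V_0+\delta W\in\mathcal G$ almost surely. Moreover, $\mathcal G$ is a dense $G_\delta$ subset of $L^\infty(\Omega)$.
\end{theorem}

The idea is the following. If (\ref{eq:null}) held with $X\neq0$, then the $N_n$ signs in $W_n$ could be read off from a function lying in a space of much smaller dimension. That space is fixed before these signs are drawn, which makes such an event very unlikely. We use three lemmas, and prove them after the theorem.

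\begin{lemma}\label{lem:dual}
A potential belongs to $\mathcal G$ if and only if, for each $t>0$, the only $X\in\mathcal T_h$ satisfying (\ref{eq:null}) is $X=0$. Moreover, $\mathcal G$ is a $G_\delta$ subset of $L^\infty(\Omega)$.
\end{lemma}

\begin{lemma}\label{lem:rank}
There is $C=C(d)$ with the following property. Let $\|Q\|_{L^\infty(\B_3)}\le1$ and let $J\ge1$ be an integer. Then there is a subspace $Z\subset C(\overline{\B}_1)$, with $\dim Z\le CJ^{d+1}$, so that each solution $f\in L^2(\B_3)$ of $\Delta f=Qf$ satisfies
\[
\min_{g\in Z}\|f-g\|_{C(\overline{\B}_1)}\le Ce^{-J}\|f\|_{L^2(\B_3)}.
\]
\end{lemma}

For the third lemma, given $t>0$ and $X$ as in (\ref{eq:X}), we introduce the usual elliptic extensions
\begin{equation}\label{eq:U}
\begin{aligned}
U_j(x,\sigma)&:=\big(\cosh(\sigma\sqrt{-A})\,e^{tA}a_j\big)(x),\\
\widetilde U_j(x,\sigma)&:=\big(\cosh(\sigma\sqrt{-A})\,e^{tA}b_j\big)(x+h).
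\end{aligned}
\end{equation}
They are defined by eigenfunction expansion, since $\cosh(\sigma\sqrt\lambda)$ is entire in $\lambda$. They solve $\Delta_zU_j=V(x)U_j$ in $\Omega\times\R$ and $\Delta_z\widetilde U_j=V(x+h)\widetilde U_j$ in $(\Omega-h)\times\R$. By interior elliptic estimates, they are continuous, and are bounded in $L^\infty_{\rm loc}\cap H^2_{\rm loc}$ uniformly in $j$. Put
\begin{equation}\label{eq:K}
K(z,z'):=\sum_js_jU_j(z)\widetilde U_j(z').
\end{equation}

\begin{lemma}\label{lem:blow}
If $X\ne0$, then there are $\beta\in(0,1)$ and a homogeneous polynomial $P(z,z')$, of some degree $m\ge0$, so that
\begin{equation}\label{eq:blow}
K(rz,rz')=r^m\big(P(z,z')+O(r^\beta)\big)\quad\mbox{as }r\to0,
\end{equation}
uniformly on $\B_3\times\B_3$. Moreover, $P$ is harmonic in $z$, and the polynomial $p(x,x'):=P((x,0),(x',0))$ is not identically zero.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:density}]
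Since $W$ is bounded uniformly in the signs, the second assertion follows from the first one and Lemma \ref{lem:dual}. To prove the first one, set
\[
V:=V_0+\delta W,\qquad V_n:=V_0+\delta\sum_{n_0\le i<n}W_i.
\]
We proceed in four steps.

\medskip
\noindent\emph{Step 1. We define a null set of signs.}

For $z=(x,\sigma)\in\B_3$, let
\[
Q_n(z):=r_n^2V_n(r_nx),\qquad \widetilde Q_n(z):=r_n^2V_n(r_nx+h).
\]
These functions are $O(r_n^2)$ uniformly in the signs. We only consider $n$ so large that they are bounded by $1$. Apply Lemma \ref{lem:rank} to each of them with $J=2\cdot3^n$, so that $e^{-J}=\varepsilon_n^2$. This gives spaces $Z_n$ and $\widetilde Z_n$. We fix them once for each of the finitely many values of the signs $g_{i,l}$ with $i<n$. Let $Y_n\subset C(\overline B_1;\mathbb C)$ be the complex span of the functions
\[
x\mapsto f(x,0)\tilde f(x,0),\qquad f\in Z_n,\ \tilde f\in\widetilde Z_n.
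\]
Then $\dim Y_n\le C9^{(d+1)n}$.

Fix a countable set $\mathcal D\subset C_0^\infty(B_1)$ which is dense in $L^2(B_1)$. For $q\in\N=\{0,1,\dots\}$ and $\psi\in\mathcal D$, define $\mathcal L_n:C(\overline B_1;\mathbb C)\to\mathbb C^{N_n}$ by
\begin{equation}\label{eq:L}
(\mathcal L_nf)_l:=(lN_n)^{q+2}\int_{B_1}\psi(x)\,e^{-\ii lN_n\theta_n\cdot x}f(x)\,dx,\qquad 1\le l\le N_n.
\end{equation}
Let $\Pi_n$ be the orthogonal projection of $\mathbb C^{N_n}$ onto $\mathcal L_nY_n$. Write $g_n:=(g_{n,l})_l$, and consider the event
\[
\mathcal E_n(q,\psi):=\big\{|\Pi_ng_n|^2\ge N_n/2\big\}.
\]
Since $\Pi_n$ is independent of $g_n$, we have $\mathbb E|\Pi_ng_n|^2=\mathbb E\tr\Pi_n\le C9^{(d+1)n}$. By Markov's inequality,
\[
\mathbb P\big(\mathcal E_n(q,\psi)\big)\le C9^{(d+1)n}/n!,
\]
which is summable. So, by the Borel--Cantelli lemma, almost surely, for each $(q,\psi)\in\N\times\mathcal D$, only finitely many of these events occur.

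From now on, we fix a choice of the signs for which $V\notin\mathcal G$. It suffices to find $(q,\psi)$ so that $\mathcal E_n(q,\psi)$ occurs for infinitely many $n$.

\medskip
\noindent\emph{Step 2. We choose $q$ and $\psi$.}

By Lemma \ref{lem:dual}, the identity (\ref{eq:null}) holds for some $t>0$ and some $X\ne0$. Let $P,p,m,\beta$ be given by Lemma \ref{lem:blow}. Since $p\not\equiv0$ and $\Theta$ is dense, there is $\theta\in\Theta$ for which $(x,s)\mapsto p(x+s\theta,x)$ is not identically zero. Hence one of the polynomials
\[
p_i(x):=(\theta\cdot\nabla_x)^ip(x,x')\big|_{x'=x},\qquad 0\le i\le m,
\]
is nonzero. Let $q$ be the least such index, and take $\psi\in\mathcal D$ with
\[
c_0:=\tfrac12(2\ii)^q\int_{B_1}\psi\,p_q\,dx\ne0.
\]
In the next two steps, $n\to\infty$ through the infinitely many indices with $\theta_n=\theta$. We drop the index $n$ from $N_n,r_n,\varepsilon_n,w_n,Q_n,\widetilde Q_n$. Constants may depend on all the objects fixed so far, but not on $n$, $j$ or $l$. The symbol $O(N^{-\infty})$ stands for a quantity which is $O(N^{-a})$ for every $a>0$.

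\medskip
\noindent\emph{Step 3. We linearize (\ref{eq:null}) with respect to $W_n$.}

Let $G_0:L^\infty(\B_3)\to C(\overline{\B}_3)$ be the inverse of $-\Delta$ with the Dirichlet condition. It is bounded. Letting $G_0$ act in the variable $z$, put
\[
\Lambda(x):=G_0\big[wP(\cdot,z')\big](z)\Big|_{z=z'=(x,0)},\qquad x\in\overline B_1.
\]
We claim that, in the uniform norm,
\begin{equation}\label{eq:close}
\operatorname{dist}(\Lambda,Y_n)=O(N^{-\infty}).
\end{equation}

For large $n$, the Dirichlet inverse of $-\Delta+Q$ is
\[
G_Q=(I+G_0Q)^{-1}G_0=G_0+O(r^2),
\]
as an operator from $L^\infty(\B_3)$ to $C(\overline{\B}_3)$. By (\ref{eq:W}) and (\ref{eq:scales}), we have on $\B_3$ that
\begin{equation}\label{eq:eta}
\eta(z):=r^2(V-V_n)(rx)=\delta\varepsilon r^2w(x)+O(\varepsilon^2).
\end{equation}
Since $|w|\le N$, this gives $\eta=O(\varepsilon)$. The functions $f_j(z):=U_j(rz)$ and $\tilde f_j(z):=\widetilde U_j(rz)$ are uniformly bounded on $\B_3$, and $(-\Delta+Q)f_j=-\eta f_j$. Therefore
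\[
f_j^\circ:=f_j+G_Q(\eta f_j)
\]
solves $\Delta f_j^\circ=Qf_j^\circ$ in $\B_3$. If $h=0$, let $\tilde f_j^\circ:=f_j^\circ$ and $\nu:=2$. If $h\ne0$, let $\tilde f_j^\circ:=\tilde f_j$ and $\nu:=1$. In both cases, $\Delta\tilde f_j^\circ=\widetilde Q\tilde f_j^\circ$ in $\B_3$. For $h\ne0$, this holds because every $W_i$ vanishes on $h+B_{3r}$.

By Lemma \ref{lem:rank}, the bounded functions $f_j^\circ$ and $\tilde f_j^\circ$ are within $O(\varepsilon^2)$ of $Z_n$ and $\widetilde Z_n$ on $\overline{\B}_1$. Since $\sum|s_j|<\infty$, it follows that
\begin{equation}\label{eq:Psi}
\Psi(x):=\sum_js_jf_j^\circ(x,0)\tilde f_j^\circ(x,0)\quad\mbox{satisfies}\quad\operatorname{dist}(\Psi,Y_n)=O(\varepsilon^2).
\end{equation}
Now expand the products in $\Psi$. The sum of the terms without $\eta$ is zero by (\ref{eq:null}). When $h=0$, we have $\tilde f_j=f_j$, so the two terms linear in $\eta$ are equal, and the quadratic term is $O(\varepsilon^2)$. Thus, in both cases,
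\[
\Psi(x)=\nu\,G_Q\big[\eta\,K(r\,\cdot,rz')\big](z)\Big|_{z=z'=(x,0)}+O(\varepsilon^2).
\]
Inserting (\ref{eq:blow}), (\ref{eq:eta}) and $G_Q=G_0+O(r^2)$, we get
\[
\Psi=\nu\delta\varepsilon r^{m+2}\big(\Lambda+O(Nr^\beta)\big)+O(\varepsilon^2).
\]
With (\ref{eq:Psi}), this gives $\operatorname{dist}(\Lambda,Y_n)=O(Nr^\beta+\varepsilon r^{-m-2})$. Then (\ref{eq:close}) follows from (\ref{eq:scales}).

\medskip
\noindent\emph{Step 4. We read off the signs from $\Lambda$.}

Let $\tau\in\R$ with $|\tau|\ge1$. For a harmonic function $f$ of $z$,
\[
-\Delta_z(e^{\ii\tau\theta\cdot x}f)=e^{\ii\tau\theta\cdot x}(\tau^2-2\ii\tau\,\theta\cdot\nabla_x)f.
\]
Since $P$ is harmonic in $z$ and has degree $m$, we deduce that
\begin{equation}\label{eq:wkb}
G_0\big[e^{\ii\tau\theta\cdot x}P(\cdot,z')\big]=e^{\ii\tau\theta\cdot x}\sum_{i=0}^m\frac{(2\ii)^i}{\tau^{i+2}}(\theta\cdot\nabla_x)^iP(\cdot,z')+H_\tau(\cdot,z').
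\end{equation}
Here $H_\tau$ is a polynomial of degree at most $m$ in $z'$, whose coefficients are harmonic in $z\in\B_3$. By the maximum principle, these coefficients are bounded uniformly in $\tau$. Hence each derivative of $x\mapsto H_\tau((x,0),(x,0))$ is bounded on $B_1$ uniformly in $\tau$.

The function $\Lambda$ is the sum of the $2N$ expressions (\ref{eq:wkb}) with $\tau=\pm l'N$, $1\le l'\le N$, multiplied by $g_{n,l'}/2$ and evaluated at $z=z'=(x,0)$. Insert this sum into (\ref{eq:L}). Apart from the first term on the right of (\ref{eq:wkb}) with $\tau=lN$, each term gives an oscillatory integral with frequency at least $N$ and with a uniformly smooth, compactly supported amplitude. By integration by parts, these terms contribute $O(N^{-\infty})$ in total. Since $p_i=0$ for $i<q$, we obtain
\[
(\mathcal L_n\Lambda)_l=\frac{g_{n,l}}2\sum_{i=q}^m\frac{(2\ii)^i}{(lN)^{i-q}}\int_{B_1}\psi\,p_i\,dx+O(N^{-\infty})=c_0\,g_{n,l}+O(1/N),
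\]
uniformly in $l$. The norm of $\mathcal L_n$ is at most a fixed power of $N$. So (\ref{eq:close}) and $c_0\ne0$ show that the Euclidean distance from $g_n$ to $\mathcal L_nY_n$ is $O(N^{-1/2})$. As $|g_n|^2=N$, the event $\mathcal E_n(q,\psi)$ occurs for all large $n$ with $\theta_n=\theta$. By Step 1, the theorem follows.
\end{proof}

It remains to prove the three lemmas.

\begin{proof}[Proof of Lemma \ref{lem:dual}]
The dual of $\mathcal C_h$ is $\mathcal T_h$, through the trace. For $X$ as in (\ref{eq:X}), $\tr(Xe^{tA}F_ke^{tA})$ is the integral of $k$ against the left side of (\ref{eq:null}), which is continuous in $\omega$. So the first assertion follows from the Hahn--Banach theorem.

For $s>0$, the map $Y\mapsto e^{sA}Ye^{sA}$ is bounded on $\mathcal C_h$. Its range is dense, since it contains all elements of $\mathcal C_h$ with a finite matrix in the basis $\{\xi_j\}$. Thus density at one time implies density at all later times, and only the times $t=1/l$ matter. Let $\{D_i\}$ be dense in $\mathcal C_h$. Then
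\[
\mathcal G=\bigcap_{i,l,n\ge1}\ \bigcup_{k\in C_0^\infty(\omega)}\big\{V:\ \|e^{A/l}F_ke^{A/l}-D_i\|<1/n\big\}.
\]
By Duhamel's formula, $V\mapsto e^{tA}$ is continuous from $L^\infty(\Omega)$ to the operator norm. So the sets in braces are open.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
We alternate the inequalities of Poincar\'e and Caccioppoli. This device is well known; see \cite{CM,BH}. The solutions form a closed subspace $\mathcal H$ of $L^2(\B_3)$. Take a grid of cubes of side $c/J$, with $c=c(d)$ small. Let $\mathcal H_0$ consist of those $f\in\mathcal H$ which have mean zero on each cube contained in $\B_3$. Its codimension in $\mathcal H$ is at most $CJ^{d+1}$. Put $\varrho_i:=3-i/J$. For $f\in\mathcal H_0$ and $1\le i\le J$, the two inequalities give
\[
\|f\|_{L^2(\B_{\varrho_i})}\le\frac cJ\|\nabla f\|_{L^2(\B_{\varrho_i+1/(2J)})}\le e^{-1}\|f\|_{L^2(\B_{\varrho_{i-1}})}.
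\]
Iterating, and using the interior estimate, we find that
\[
\|f\|_{C(\overline{\B}_1)}\le C\|f\|_{L^2(\B_2)}\le Ce^{-J}\|f\|_{L^2(\B_3)},\qquad f\in\mathcal H_0.
\]
Take for $Z$ the restriction to $\overline{\B}_1$ of the orthogonal complement of $\mathcal H_0$ in $\mathcal H$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:blow}]
We use the following known result. Let $f\in H^2_{\rm loc}$, $f\not\equiv0$, solve $\Delta f=Qf$, with $Q$ bounded, in a connected open neighborhood of the origin in $\R^n$, $n\ge3$. Then $f$ vanishes to at most finite order at the origin \cite{JK}, and $f(v)=P(v)+O(|v|^{m+\beta})$ for some $\beta\in(0,1)$ and some nonzero homogeneous harmonic polynomial $P$ of degree $m\geq0$ \cite{CF,H}.

In the connected set $(\Omega\times\R)\times((\Omega-h)\times\R)$, we have
\[
\Delta_zK=V(x)K,\qquad\Delta_{z'}K=V(x'+h)K.
\]
At $\sigma=\sigma'=0$, the continuous function $K$ is, up to the shift by $h$, the kernel of $e^{tA}Xe^{tA}$. This operator is nonzero, because $e^{tA}$ is injective and has dense range. Adding the two equations and applying the quoted result, we get (\ref{eq:blow}) with $P\ne0$.

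Next, rescale each of the two equations, divide by $r^m$, and let $r\to0$ in the sense of distributions. This gives $\Delta_zP=\Delta_{z'}P=0$. Like $K$, the polynomial $P$ is even in $\sigma$ and in $\sigma'$. A harmonic polynomial which is even in $\sigma$ and vanishes on $\{\sigma=0\}$ has zero Cauchy data there, and so is zero. Using this in $z$ and then in $z'$, we see that $p\equiv0$ would imply $P\equiv0$.
\end{proof}

\section{The period map and the cost of gains}

For $T>0$, define
\[
\varphi(s):=\int_{5/4}^{7/4}e^{-s\tau}d\tau,\qquad\Phi:=\int_{5T/4}^{7T/4}e^{sA}ds,\qquad R:=\Phi^{1/2},
\]
and
\begin{equation}\label{eq:S}
S_k:=e^{2TA}-RF_kR.
\end{equation}
The operator $S_k$ is compact, and it is self-adjoint when $h=0$. We have $\Phi\xi_j=\phi_j\xi_j$, where, with $C=C(T,\gamma_0)$,
\begin{equation}\label{eq:phi}
\phi_j=T\varphi(T\lambda_j),\qquad C^{-1}e^{-7T\lambda_j/4}\le\phi_j\le Ce^{-5T\lambda_j/4}.
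\end{equation}
When $h=0$, we also use (\ref{eq:S}) for gains $k\in L^\infty(\Omega)$.

\subsection{Basic properties of the period map}

\begin{lemma}\label{lem:map}
If $\|S_k\|\le e^{-2\gamma T}$, then $k$ gives the rate $\gamma$. When $h=0$, the converse is also true.
\end{lemma}

\begin{proof}
By Duhamel's formula, the samples $y_i:=y((2i+\frac34)T)$ satisfy
\[
y_0=e^{3TA/4}y(0),\qquad y_{i+1}=My_i,\qquad M:=e^{2TA}-\Phi F_k.
\]
By (\ref{eq:phi}), $D:=R^{-1}e^{2TA}-RF_k$ is bounded. Since $M=RD$ and $S_k=DR$, we have $M^{i+1}=RS_k^iD$. Between the $i$-th sample and the next one, $\|y(t)\|\le C\|y_i\|$. This proves the first assertion.

Let $h=0$, and suppose that $k$ gives the rate $\gamma$. We may assume that $S_k\ne0$. Take $a\ne0$ with $S_ka=sa$ and $|s|=\|S_k\|$. Then $v:=Ra\ne0$ and $Mv=sv$. So $v$ lies in the range of $M$, which is contained in that of $e^{3TA/4}$. Hence some solution has the samples $y_i=s^iv$, and $|s|\le e^{-2\gamma T}$.
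\end{proof}

\begin{lemma}\label{lem:fast}
Let $h=0$ and $0\le k_0\in L^\infty(\Omega)$. If the first eigenvalue of $-A+k_0$ is larger than $\gamma$, then $\|S_{4k_0}\|\le1-2\gamma T$ for all small $T$.
\end{lemma}

\begin{proof}
Note that $S_{4k_0}\ge-CT$. So, if the claim fails, there are $T_n\to0$ and unit vectors $a_n$ with $\langle S_{4k_0}a_n,a_n\rangle>1-2\gamma T_n$. With $R_n$ denoting $R$ at $T=T_n$, this reads
\[
\sum_j\frac{1-e^{-2T_n\lambda_j}}{2T_n}\langle a_n,\xi_j\rangle^2+\int_\Omega k_0\big(\sqrt{2/T_n}\,R_na_n\big)^2dx<\gamma.
\]
The weights in the sum are bounded below, are nondecreasing in $j$, and tend to $\lambda_j$. Hence $\limsup_n\sum_{j\ge J}\langle a_n,\xi_j\rangle^2\le C/\lambda_J$ for large $J$. So a subsequence of $\{a_n\}$ converges in $L^2(\Omega)$ to a unit vector $a$. Also, $\sqrt{2/T_n}\,R_n\to I$ strongly. By Fatou's lemma,
\[
\sum_j\lambda_j\langle a,\xi_j\rangle^2+\int_\Omega k_0a^2dx\le\gamma,
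\]
which contradicts the hypothesis.
\end{proof}

\subsection{Moving a gain into the control region}

\begin{theorem}\label{th:move}
Let $h=0$, let $V\in L^\infty(\Omega)$ be real-analytic in $\Omega$, and let $E\subset\Omega$ be compact. There is $C=C(\Omega,\omega,E,V)$ with the following property. For each $T>0$, $\varepsilon\in(0,1)$ and $k_0\in L^\infty(\Omega)$ supported in $E$, there is $k\in L^\infty(\omega)$ so that
\[
\|S_k-S_{k_0}\|\le\varepsilon\|k_0\|_\infty,\qquad\|k\|_\infty\le e^{C(T+1/T)}\varepsilon^{-C}\|k_0\|_\infty.
\]
\end{theorem}

\begin{proof}
For $X\in\mathcal T_0$ as in (\ref{eq:X}), put $f_X:=\sum_js_j(Ra_j)^2$. Then $\tr(XRF_kR)=\int_\Omega kf_X\,dx$ for all $k\in L^\infty(\Omega)$. In particular, $f_X$ is linear in $X$.

\medskip
\noindent\emph{Step 1. We prove that, with $\kappa:=e^{C(T+1/T)}\varepsilon^{-C}$,}
\begin{equation}\label{eq:obs}
\|f_X\|_{L^1(E)}\le\varepsilon\|X\|_1+\kappa\|f_X\|_{L^1(\omega)}.
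\end{equation}

Let $\|a\|=1$. The function $U:=\cosh(\sigma\sqrt{-A})Ra$ solves $\Delta_zU=VU$, and
\[
\|U\|_{L^2(\Omega\times(-1,1))}\le\sqrt2\,\sup_j\phi_j^{1/2}e^{\sqrt{|\lambda_j|}}\le e^{C(T+1/T)}.
\]
Since $V$ is analytic, the interior analytic estimates \cite{MN} give, on each compact subset of $\Omega$,
\[
|\partial^\alpha Ra|\le C^{|\alpha|+1}|\alpha|!\,\|U\|_{L^2(\Omega\times(-1,1))}\quad\mbox{for all }\alpha\in\N^d.
\]
By Leibniz's rule, $|\partial^\alpha f_X|\le e^{C(T+1/T)}C^{|\alpha|}|\alpha|!\,\|X\|_1$ on the same set.

We now use the propagation of smallness due to Vessella, in the form of \cite[Theorem 4]{AEWZ}. It says that if $|\partial^\alpha f|\le M_0|\alpha|!(\varrho r)^{-|\alpha|}$ in $B_{2r}$ for all $\alpha$, with $0<\varrho\le1$, and if $E_0\subset B_r$ has positive measure, then
\[
\|f\|_{L^\infty(B_r)}\le C\|f\|_{L^1(E_0)}^\vartheta M_0^{1-\vartheta},
\]
where $C$ and $\vartheta\in(0,1)$ do not depend on $f$ or $M_0$. Apply it along finitely many chains of balls in $\Omega$ which start in $\omega$ and cover $E$. With a new $\vartheta$, we get
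\[
\|f_X\|_{L^1(E)}\le\big(e^{C(T+1/T)}\|X\|_1\big)^{1-\vartheta}\|f_X\|_{L^1(\omega)}^\vartheta.
\]
Young's inequality gives (\ref{eq:obs}).

\medskip
\noindent\emph{Step 2. We find $k$ by duality.}

Give $\mathcal T_0\times L^1(\omega)$ the norm $\varepsilon\|X\|_1+\kappa\|f\|_{L^1(\omega)}$. On the subspace of pairs $(X,f_X|_\omega)$, the functional $\int_\Omega k_0f_X\,dx$ has norm at most $\|k_0\|_\infty$, by (\ref{eq:obs}). Extend it with the same norm. The extension has the form $\ell(X)+\int_\omega kf\,dx$, where $|\ell(X)|\le\varepsilon\|k_0\|_\infty\|X\|_1$ and $\|k\|_\infty\le\kappa\|k_0\|_\infty$. For $X=\langle\cdot,a\rangle a$ with $\|a\|=1$, we obtain
\[
|\langle(S_k-S_{k_0})a,a\rangle|=\Big|\int_\Omega(k_0-k)f_X\,dx\Big|=|\ell(X)|\le\varepsilon\|k_0\|_\infty.
\]
Since $S_k-S_{k_0}$ is self-adjoint, the theorem follows.
\end{proof}

\section{Sampled-data pointwise feedback stabilization}

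\subsection{Attainable decay rates}

We first show that sampling alone does not remove the barrier.

\begin{proposition}\label{prop:hold}
Let $V\in L^\infty(\Omega)$, $T>0$ and $k\in L^\infty(\omega)$. Suppose that the law $u(x,t)=-k(x)y(x,iT)$, $t\in[iT,(i+1)T)$, $i\in\N$, makes all solutions of (\ref{eq:open}) decay at a rate $\gamma>0$. Then $\gamma\le\mu$.
\end{proposition}

\begin{proof}
Let $\Phi_0:=\int_0^Te^{sA}ds$, whose range is $D(A)$. The operator $S:=e^{TA}-\Phi_0^{1/2}k\Phi_0^{1/2}$ is compact and self-adjoint. Its eigenvectors are sent by $\Phi_0^{1/2}$ to eigenvectors of the period map $e^{TA}-\Phi_0k$, with the same eigenvalues. Hence $S\le e^{-\gamma T}$.

Take $v\in C_0^\infty(\Omega\setminus\overline\omega)$ with $\|v\|=1$, and put $\lambda:=-\langle Av,v\rangle$. Test the inequality $S\le e^{-\gamma T}$ with $\Phi_0^{-1/2}v$. Since $kv=0$ and $e^{TA}=I+A\Phi_0$, we find that
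\[
\lambda\ge(1-e^{-\gamma T})\langle\Phi_0^{-1}v,v\rangle\ge(1-e^{-\gamma T})\frac{\lambda}{1-e^{-\lambda T}}.
\]
The second step is Jensen's inequality for the positive convex function $s\mapsto s/(1-e^{-sT})=\frac s2+\frac s2\coth\frac{sT}2$. Thus $\lambda>0$, and then $\lambda\ge\gamma$. Taking the infimum over $v$ gives $\mu\ge\gamma$.
\end{proof}

We return to the law (\ref{eq:law}). Here is our first main theorem.

\begin{theorem}\label{th:generic}
Let $\omega\subset\Omega$ be open and nonempty, and let $\omega+h\subset\Omega$. There is a dense $G_\delta$ set $\mathcal G\subset L^\infty(\Omega)$ with the following properties.

(i) For each $V\in\mathcal G$, $T>0$ and $\gamma>0$, some $k\in C_0^\infty(\omega)$ gives the rate $\gamma$.

(ii) For each $V_0\in L^\infty(\Omega)$ and $\delta\ne0$, we have $V_0+\delta W\in\mathcal G$ almost surely, where $W\in C_0^\infty(\omega)$ is given by (\ref{eq:W}).
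\end{theorem}

\begin{proof}
Take the set $\mathcal G$ of Section 2. By Theorem \ref{th:density}, only (i) needs a proof. Define $G$ and $Y$ by
\[
G\xi_j=\phi_j^{1/2}e^{T\lambda_j/2}\xi_j,\qquad Y\xi_j=\phi_j^{-1}e^{-3T\lambda_j}\xi_j.
\]
By (\ref{eq:phi}), $G$ is bounded, and $Y$ is compact and self-adjoint. Moreover,
\[
S_k=G\big(Y-e^{TA/2}F_ke^{TA/2}\big)G.
\]
By the density property, $\|S_k\|\le e^{-2\gamma T}$ for some $k\in C_0^\infty(\omega)$. Lemma \ref{lem:map} completes the proof.
\end{proof}

\begin{remark}
Property (ii) implies that $\mathcal G$ is prevalent in the sense of \cite{HSY}. Since $W$ is smooth, it also implies that $\mathcal G\cap C^p(\overline\Omega)$ is a dense $G_\delta$ subset of $C^p(\overline\Omega)$ for $0\le p\le\infty$. The interval of free evolution is used through the boundedness of $G$.
\end{remark}

In the rest of the paper, $h=0$. Let $\Gamma(T,\omega)\in(-\infty,+\infty]$ be the supremum of the rates given by gains $k\in L^\infty(\omega)$. By Lemma \ref{lem:map},
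\begin{equation}\label{eq:Gamma}
e^{-2T\Gamma(T,\omega)}=\inf_{k\in L^\infty(\omega)}\|S_k\|.
\end{equation}
Define
\begin{equation}\label{eq:cstar}
\rho_*:=\min_{\kappa\in\R}\ \sup_{s\ge0}\big|e^{-2s}-\kappa\varphi(s)\big|,\qquad c_*:=\frac12\ln\frac1{\rho_*}.
\end{equation}
The two functions are linearly independent, so $\rho_*>0$. The choice $\kappa=2$ shows that $\rho_*<1$. Numerically, $\rho_*\approx0.078$ and $c_*\approx1.28$; these values are not used below. Our second main theorem follows.

\begin{theorem}\label{th:analytic}
Let $h=0$, let $V\in L^\infty(\Omega)$ be real-analytic in $\Omega$, and let $\omega\subset\Omega$ be open and nonempty.

(i) For each $T>0$, $\Gamma(T,\omega)=\Gamma(T,\Omega)$.

(ii) It holds that $\liminf_{T\to0}T\,\Gamma(T,\omega)\ge c_*$.

(iii) If $\Omega=(0,\pi)$ and $V$ is constant, then $\lim_{T\to0}T\,\Gamma(T,\omega)=c_*$. If, in addition, $V<-9$, then for all large $T$ no gain gives a positive rate, even when $\omega=\Omega$.
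\end{theorem}

\begin{proof}
(i) Let $k_0\in L^\infty(\Omega)$, and let compact sets $E_n$ increase to $\Omega$. Multiplication by $\chi_{E_n}k_0$ converges strongly to multiplication by $k_0$, and $R$ is compact. So $S_{\chi_{E_n}k_0}\to S_{k_0}$ in norm. By Theorem \ref{th:move}, $S_{k_0}$ is then a norm limit of operators $S_k$ with $k\in L^\infty(\omega)$. Now use (\ref{eq:Gamma}).

(ii) Let $\kappa$ be a minimizer in (\ref{eq:cstar}), and take $k=\kappa/T$ on all of $\Omega$. The eigenvalues of $S_k$ are $e^{-2s}-\kappa\varphi(s)$, with $s=T\lambda_j\ge-T\gamma_0$. Hence $\limsup_{T\to0}\|S_k\|\le\rho_*$, and (ii) follows from (i) and (\ref{eq:Gamma}).

(iii) Here $\xi_j=\sqrt{2/\pi}\sin jx$ and $\lambda_j=j^2+V$. For $k\in L^\infty(\Omega)$, put $k_{i,j}:=\int_0^\pi k\xi_i\xi_j\,dx$. The entries of $S_k$ are
\begin{equation}\label{eq:entries}
S_{i,j}=e^{-2T\lambda_j}\delta_{ij}-(\phi_i\phi_j)^{1/2}k_{i,j}.
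\end{equation}
The identity $\sin^2jx=\sin^2lx+\sin((j-l)x)\sin((j+l)x)$ gives
\begin{equation}\label{eq:relation}
k_{j,j}=k_{l,l}+k_{j-l,j+l},\qquad1\le l<j.
\end{equation}

\noindent\emph{Step 1. We treat small $T$.}

Let $\rho$ be the lower limit of the quantity (\ref{eq:Gamma}) as $T\to0$. By (ii), it is enough to show that $\rho\ge\rho_*$. Take a sequence of periods $T\to0$, with gains $k$, along which $\|S_k\|\to\rho$. Put
\[
L:=\lfloor T^{-1/4}\rfloor,\qquad\kappa_T:=\frac TL\sum_{l=1}^Lk_{l,l}.
\]
Fix $s>0$, and let $I$ consist of the $L$ integers which follow $\lfloor\sqrt{s/T}\rfloor$. For the $3L$ indices $i$ within distance $L$ of $I$, we have $T\lambda_i\to s$ and $\phi_i/T\to\varphi(s)$ uniformly. So (\ref{eq:entries}) gives, uniformly for $j\in I$ and $1\le l\le L$,
\[
\varphi(s)\,Tk_{j,j}=e^{-2s}-S_{j,j}+o(1),\qquad T|k_{j-l,j+l}|\le C|S_{j-l,j+l}|.
\]
The $L^2$ positions $(j-l,j+l)$ are distinct and lie in at most $2L$ rows. Each row has $\ell^2$-norm at most $\|S_k\|$. By the Cauchy--Schwarz inequality,
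\[
\frac1{L^2}\sum_{j\in I}\sum_{l=1}^L|S_{j-l,j+l}|\le\sqrt{2/L}\,\|S_k\|\to0.
\]
Averaging (\ref{eq:relation}) over $j$ and $l$, we therefore get
\[
e^{-2s}-\kappa_T\varphi(s)=\frac1L\sum_{j\in I}S_{j,j}+o(1).
\]
The numbers $\kappa_T$ do not depend on $s$, and by this identity they are bounded. Any limit point $\kappa$ satisfies $|e^{-2s}-\kappa\varphi(s)|\le\rho$ for all $s>0$. Thus $\rho\ge\rho_*$.

\medskip
\noindent\emph{Step 2. We treat large $T$.}

Let $V<-9$, so that $\lambda_1<\lambda_2<\lambda_3<0$. If $k$ gives a positive rate, then $\|S_k\|\le1$. By (\ref{eq:entries}) and (\ref{eq:relation}) with $j=2$ and $l=1$,
\[
\frac{e^{-2T\lambda_1}}{\phi_1}-\frac{e^{-2T\lambda_2}}{\phi_2}\le\frac1{\phi_1}+\frac1{\phi_2}+\frac1{(\phi_1\phi_3)^{1/2}}.
\]
As $T\to+\infty$, we have $\phi_j\sim|\lambda_j|^{-1}e^{7T|\lambda_j|/4}$ for $j\le3$. So the left side tends to $+\infty$ and the right side tends to $0$. Hence no such $k$ exists for large $T$.
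\end{proof}

\subsection{Estimates on the gain}

The norm of the law in \cite{LLW} blows up as $T\to0$, and the authors note that this may come from their design. For collocated pointwise laws, the last main theorem shows that $\mu$ is the threshold for blow-up. Put
\[
\mathcal N(T,\gamma):=\inf\big\{\|k\|_\infty:\ k\in L^\infty(\omega)\mbox{ gives the rate }\gamma\big\}.
\]

\begin{theorem}\label{th:gain}
Let $h=0$, $V\in L^\infty(\Omega)$ and $\gamma>0$. Let $\omega\Subset\Omega$ be a nonempty open set of class $C^2$. There are $c,C,T_0>0$, depending on $\Omega,\omega,V,\gamma$, so that the following hold for $0<T<T_0$.

(i) If $\gamma<\mu$, then $\mathcal N(T,\gamma)\le C$.

(ii) If $\gamma>\mu$, then $\mathcal N(T,\gamma)\ge e^{c/T}$.

(iii) If $V$ is real-analytic in $\Omega$, then $\mathcal N(T,\gamma)\le e^{C/T}$.
\end{theorem}

\begin{proof}
(i) As $\kappa\to+\infty$, the first eigenvalue of $-A+\kappa\chi_\omega$ increases to $\mu$. Indeed, it is at most $\mu$. So, along a sequence, the normalized eigenfunctions converge weakly in $H_0^1(\Omega)$ and strongly in $L^2(\Omega)$ to a function vanishing on $\omega$. This function lies in $H_0^1(\Omega\setminus\overline\omega)$ by the regularity of $\omega$, and weak lower semicontinuity gives the claim. Fix $\kappa$ for which the eigenvalue exceeds $\gamma$. By Lemmas \ref{lem:fast} and \ref{lem:map}, the gain $4\kappa\chi_\omega$ gives the rate $\gamma$ for small $T$.

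(ii) Take $v\in C_0^\infty(\Omega\setminus\overline\omega)$ with $\|v\|=1$ and $\lambda:=-\langle Av,v\rangle<\gamma$. Let $d_0>0$ be the distance from its support to $\omega$. If $k$ gives the rate $\gamma$, then $S_k\le e^{-2\gamma T}$ by Lemma \ref{lem:map}. Testing this with $Rv$, we obtain
\[
\|k\|_\infty\|\Phi v\|_{L^2(\omega)}^2\ge\big\langle(e^{2TA}-e^{-2\gamma T})v,\Phi v\big\rangle=T^2(\gamma-\lambda+o(1)),
\]
where $o(1)$ does not depend on $k$. The Davies--Gaffney estimate \cite{D}, together with $|e^{sA}v|\le e^{\gamma_0s}e^{s\Delta}|v|$, gives $\|e^{sA}v\|_{L^2(\omega)}\le e^{\gamma_0s-d_0^2/(4s)}$. Thus $\|\Phi v\|_{L^2(\omega)}\le Te^{-d_0^2/(7T)}$ for small $T$. Therefore
\[
\|k\|_\infty\ge\tfrac12(\gamma-\lambda)\,e^{2d_0^2/(7T)},
\]
which proves (ii).

(iii) Let $\kappa:=\gamma_0+\gamma+2$. When compact sets $E$ increase to $\Omega$, the first eigenvalue of $-A+\kappa\chi_E$ tends to $\lambda_1+\kappa\ge\gamma+2$, because $H_0^1(\Omega)$ is compactly embedded in $L^2(\Omega)$. Fix $E$ for which it exceeds $\gamma+1$. By Lemma \ref{lem:fast},
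\[
\|S_{4\kappa\chi_E}\|\le1-2(\gamma+1)T\quad\mbox{for small }T.
\]
Apply Theorem \ref{th:move} with $k_0=4\kappa\chi_E$ and $\varepsilon=T/(2\kappa)$. It gives $k\in L^\infty(\omega)$ with $\|k\|_\infty\le e^{C/T}$ and $\|S_k\|\le1-2\gamma T\le e^{-2\gamma T}$. By Lemma \ref{lem:map}, this gain gives the rate $\gamma$.
\end{proof}

\end{document}
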